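# Limits of the Semilattice-Breadth Bound for Truncated Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P=K\cap[0,1]^E$, where $K\subseteq\mathbb R_+^E$ is a polyhedral cone. Ben-Ameur and Maddaloni bounded the universal stabilization depth of $P$ by the breadth of the zero sets of its nonzero vertices. They asked when this bound is exact, and whether a refinement, possibly using the faces of $P$, determines the depth. We give obstructions for both questions among pyramids, the truncations with a single facet missing the origin. Every integral pyramid has arbitrarily close projective images, in general nonintegral, that keep its face lattice and zero sets and attain the bound. One face lattice with fixed zero sets carries every depth from $1$ to $|E|-1$. For an integral pyramid with $m\ge1$ nonempty zero sets, the ratio of breadth to depth is at most $\log_2(m+1)$, and this is sharp. Deciding exactness is $\Sigma_2^p$-complete for integral pyramids given by their vertex lists. If the cone is instead given as a projection of a linear system, it is $\Sigma_2^p$-hard to distinguish depth at least $|E|^{1-\eta}$ from depth at most four, for every fixed $0<\eta<1$.

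## 1. Introduction

We study what information about a truncated cone is needed to tell at which level its bottleneck hierarchy stabilizes.

Let $E$ be a finite set with $|E|\ge2$, let $K\subseteq\mathbb R_+^E$ be a nonzero polyhedral cone, and call $P=K\cap[0,1]^E$ its *truncation*. The *zero set* of $x\in P$ is $Z(x)=\{e\in E:x_e=0\}$. Fix an objective $c$ with $\alpha=\max\{c^\top x:x\in P\}>0$. Following Ben-Ameur and Maddaloni [1], let $\mathcal B_\ell(c)$ consist of the sets $J\subseteq E$ such that, for all $z^1,\dots,z^\ell\in P$,
$$
J\subseteq Z(z^1)\cup\dots\cup Z(z^\ell)\quad\Longrightarrow\quad\sum_{i=1}^\ell c^\top z^i\le(\ell-1)\alpha .
$$
These families decrease with $\ell$, and their intersection is denoted by $\mathcal B_\infty(c)$. The *universal stabilization depth* $s(P)$ is the least $k\ge1$ such that $\mathcal B_k(c)=\mathcal B_\infty(c)$ for every objective with positive optimum.

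A family of sets is *irredundant* if each member has a *private element*, one that lies in no other member. The *breadth* $\operatorname{br}(P)$ is the largest size of an irredundant family of zero sets of nonzero vertices of $P$, or $1$ if all these sets are empty. It is proved in [1, Theorems 3.2 and 3.4] that
$$
s(P)\le\min\{|E|-1,\ \operatorname{br}(P)\},\tag{1}
$$
and that $s(P)=\operatorname{br}(P)$ when $P$ is a simplex. The unit square has depth one and breadth two [1, Remark 3.3]. The first open problem in [1, Section 6] has two parts. One is to characterize the truncations for which the breadth bound is exact. The other is to find a refinement, possibly based on the face semilattice, that determines the depth of a nonsimplicial truncation. We know of no subsequent work on either part.

We work with *pyramids*, the truncations with a single facet missing the origin. They include all simplicial truncations and the homogenization of every $0$-$1$ polytope.

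Our first result shows that the face lattice and the zero sets do not determine the depth. Every integral pyramid has arbitrarily small projective perturbations that preserve these data and attain the breadth bound. Hence no generally valid upper bound built from these data improves on the breadth at even one integral pyramid. For the pyramid over a cube, such perturbations realize every depth from $1$ to $|E|-1$.

An integral pyramid is determined by its zero sets, so within this class the questions become quantitative and computational. We show that the ratio of breadth to depth is at most logarithmic in the number of vertices, and we give matching examples. The underlying extremal problem is that of generating a power set by disjoint unions, studied by Frein, Lévêque and Sebő [4], Ellis [2], and Ellis and Sudakov [3].

We then prove that exactness is $\Sigma_2^p$-complete for integral pyramids with explicitly listed vertices. It therefore has no characterization in NP or in co-NP unless the polynomial hierarchy collapses. For cones given as projections, as several of the applications in [1] are, even separating nearly linear depth from depth at most four is $\Sigma_2^p$-hard. These results differ from the co-NP-completeness of membership in $\mathcal B_2(c)$ [1, Theorem 3.7], where one objective and one set are prescribed. Here the reductions must control all objectives and all sets.

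Section 2 expresses the depth of a pyramid through weighted covers. Section 3 treats projective perturbations, and Section 4 treats integral pyramids with few vertices. Section 5 contains the complexity results, and Section 6 lists remaining questions.

## 2. Pyramids and minimum-weight covers

A facet of a truncation that misses the origin lies in a hyperplane $x_e=1$, because all other defining inequalities are homogeneous. Thus $P$ is a pyramid exactly when some coordinate equals one at every nonzero vertex. We name this coordinate $0$ and write $E=\{0\}\mathbin{\dot\cup}U$. Conversely, every finite nonempty set $V\subseteq\{1\}\times[0,1]^U$ defines a pyramid
$$
\operatorname{cone}(V)\cap[0,1]^E=\operatorname{conv}(\{0\}\cup V),
$$
since $x_0$ is the sum of the coefficients in any conic representation of $x$.

Let $P$ be a pyramid. A *weight* is a linear function $w$ that is nonnegative on $P$. A *cover* of $J\subseteq E$ is a finite list of nonzero vertices whose zero sets cover $J$. Its weight is the sum of the weights of its members. A cover is *optimal* if it has minimum weight and, subject to this, as few members as possible.

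**Lemma 2.1 (Covering form of the depth).** *Let $P$ be a pyramid and $k\ge1$. Then $s(P)\le k$ if and only if, for every weight and every $J\subseteq E$, each optimal cover of $J$ has at most $k$ members.*

*Proof.* Let $c$ have optimum $\alpha>0$, and consider the weight $w_c(x)=\alpha x_0-c^\top x$. We claim that
$$
J\notin\mathcal B_\ell(c)\iff J\text{ has a cover }C\text{ with }|C|\le\ell\text{ and }w_c(C)<\alpha.\tag{2}
$$
This is the vertex-replacement argument of [1, Theorem 3.2]. In a violating tuple, each $z^i$ has positive value. Some vertex occurring with positive coefficient in a convex representation of $z^i$ has at least that value. This vertex is nonzero, and its zero set contains $Z(z^i)$. The chosen vertices form the required cover. Conversely, a cover as in (2) becomes a violating $\ell$-tuple when padded with maximizers of $c$.

If all optimal covers have at most $k$ members, then (2) gives $\mathcal B_k(c)=\mathcal B_\infty(c)$ for every $c$.

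Now let $C$ be an optimal cover of $J$ for a weight $w$, with $|C|>k$. Let $\mu\ge0$ be the least weight of a nonzero vertex, and put $w'(x)=w(x)-\mu x_0$. Every cover $C'$ of $J$ with $|C'|\le k$ satisfies
$$
w'(C')=w(C')-\mu|C'|>w(C)-\mu|C|=w'(C)\ge0 .
$$
There are finitely many such $C'$. We can therefore choose $\alpha>w'(C)$ with $\alpha\le w'(C')$ for all of them. The objective $c^\top x=\alpha x_0-w'(x)$ has optimum $\alpha$, and $w_c=w'$. By (2), $J\in\mathcal B_k(c)\setminus\mathcal B_\infty(c)$. ∎

The integral pyramids are the polytopes
$$
P(\mathcal F)=\operatorname{conv}\bigl(\{0\}\cup\{\mathbf 1-\chi_Z:Z\in\mathcal F\}\bigr),\qquad\emptyset\ne\mathcal F\subseteq2^U,
$$
where $\chi_Z$ is the characteristic vector of $Z$. We identify a nonzero vertex with its zero set and write $a(Z)=\sum_{e\in Z}a_e$. The weights are then the functions
$$
w(Z)=\delta+a(Z),\qquad \delta\in\mathbb R,\ a\in\mathbb R^U,
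$$
that are nonnegative on $\mathcal F$.

Call a list $Z_1,\dots,Z_p\in\mathcal F$ *reducible* if there are $Z'_1,\dots,Z'_p\in\mathcal F$ with
$$
\sum_{i=1}^p\chi_{Z'_i}=\sum_{i=1}^p\chi_{Z_i}\qquad\text{and}\qquad Z'_p\subseteq Z'_1\cup\dots\cup Z'_{p-1}.
$$

**Lemma 2.2.** *An optimal cover in $P(\mathcal F)$ has no reducible sublist. In particular, it is irredundant, and it contains at most one member of any subfamily of $\mathcal F$ that is closed under union and intersection.*

*Proof.* The two lists in the definition have the same union and the same weight. Substituting the second for the first and deleting $Z'_p$ gives a shorter cover of no larger weight. For the remaining assertions, put a redundant member last, or compare $(Z,Z')$ with $(Z\cup Z',Z\cap Z')$. ∎

## 3. Face lattices and projective perturbations

Two truncations in $\mathbb R^E$ have the same *type* if an isomorphism between their face lattices sends each vertex to a vertex with the same zero set. The type determines the breadth, the coordinates vanishing on each face, and whether the truncation is a pyramid.

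For $W\subseteq U$ and $\varepsilon>0$, define
$$
\varphi(x_0,x_U)=\frac{\bigl(x_0+\varepsilon x(W),\ x_U\bigr)}{1+\varepsilon x(W)},\qquad P_{W,\varepsilon}(\mathcal F)=\varphi(P(\mathcal F)).
$$
The map $\varphi$ is a nonsingular projective transformation whose denominator is positive on $P(\mathcal F)$. It therefore preserves the face lattice [8, Section 2.6]. It fixes the origin, preserves zero sets on $P(\mathcal F)$, and sends the nonzero vertices into $\{1\}\times[0,1]^U$.

Hence $P_{W,\varepsilon}(\mathcal F)$ is a pyramid of the same type as $P(\mathcal F)$. It is rational for rational $\varepsilon$, and its vertices tend to those of $P(\mathcal F)$ as $\varepsilon\to0$. The numerator of $\varphi$ is an invertible linear map, so the weights of the new pyramid are the nonnegative functions on $\mathcal F$ of the form
$$
w(Z)=\frac{\delta+a(Z)}{h(Z)},\qquad h(Z)=1+\varepsilon|W\setminus Z|.\tag{3}
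$$

**Lemma 3.1.** *Let $J=\{e_1,\dots,e_k\}\subseteq U$ have $k$ elements, and suppose that $Z_1,\dots,Z_k\in\mathcal F$ satisfy $Z_i\cap J=\{e_i\}$. If $W=J\setminus\{e_k\}$, then $s(P_{W,\varepsilon}(\mathcal F))\ge k$ for every $\varepsilon>0$.*

*Proof.* We may assume $k\ge2$. Use the weight $w(Z)=|Z\cap J|/h(Z)$, so that $Z$ pays $1/h(Z)$ for each element of $J$ that it contains. The cover $Z_1,\dots,Z_k$ has weight $\sum_j1/h(Z_j)$.

If $e_j\in Z$, then $Z\cap W\supseteq Z_j\cap W$, and so $h(Z)\le h(Z_j)$. Every cover of $J$ thus pays at least $1/h(Z_j)$ for $e_j$.

A cover with fewer than $k$ members has a member $Z$ containing two elements $e_i,e_j$ with $i<j$. Since $e_i\in W\setminus Z_j$, we have $h(Z)<h(Z_j)$. This cover is therefore strictly heavier than $Z_1,\dots,Z_k$, and Lemma 2.1 applies. ∎

**Theorem 3.2 (The breadth is attained near every integral pyramid).** *For every integral pyramid $P=P(\mathcal F)$, there is a set $W\subseteq U$ such that*
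$$
s(P_{W,\varepsilon}(\mathcal F))=\operatorname{br}(P)\qquad\text{for every }\varepsilon>0 .
$$
*Consequently, if $\beta$ depends only on the type and bounds the depth of every rational pyramid from above, then $\beta(P)\ge\operatorname{br}(P)$ for every integral pyramid $P$.*

*Proof.* If the breadth is one, take $W=\emptyset$. Otherwise, choose a largest irredundant subfamily of $\mathcal F$, and let $J$ consist of one private element of each member. Lemma 3.1 gives the lower bound on the depth, and (1) gives the upper bound. For rational $\varepsilon$, it follows that
$$
\beta(P)=\beta(P_{W,\varepsilon}(\mathcal F))\ge s(P_{W,\varepsilon}(\mathcal F))=\operatorname{br}(P).\qquad∎
$$

**Theorem 3.3 (All depths occur in one type).** *Let $U=[n]$, so that $|E|=n+1$. For every $k\in[n]$ and every $\varepsilon>0$, the pyramid $P_{[k-1],\varepsilon}(2^U)$ has depth exactly $k$. Thus projectively equivalent truncations of one type realize all depths $1,\dots,|E|-1$.*

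*Proof.* Put $W=[k-1]$. Lemma 3.1, applied to the singletons of $[k]$, shows that the depth is at least $k$.

Suppose that an optimal cover of some set $J$, for a weight (3), has more than $k$ members. For each element of $J\cap W$, mark one member containing it. At least two members $Z,Z'$ remain unmarked. Assume $h(Z)\ge h(Z')$, and put $D=Z'\setminus(Z\cup W)$.

Adding or removing $D$ does not change $h$. We must have $a(D)\ge0$, since otherwise replacing $Z$ by $Z\cup D$ would lower the weight. Therefore
$$
w(Z\cup D)=w(Z)+\frac{a(D)}{h(Z)}\le w(Z)+\frac{a(D)}{h(Z')}=w(Z)+w(Z')-w(Z'\setminus D)\le w(Z)+w(Z').
$$
Replace $Z$ and $Z'$ by the single set $Z\cup D$. No element outside $W$ is lost, and the marked members still cover $J\cap W$. The new cover is shorter and no heavier, a contradiction. ∎

**Remark 3.4.** The unperturbed pyramid is $\{x:0\le x_i\le x_0\le1\text{ for all }i\in[n]\}$. It is one of the closure polytopes of [1, Section 5.5], to which the level-two collapse [1, Theorem 4.2] applies. An arbitrarily small perturbation of such a polytope can thus have the largest possible depth.

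Recording the tight upper bounds in the type would not change Theorem 3.3. Halving the coordinates in $U$ leaves $x_0\le1$ as the only upper bound that is ever tight, and it preserves the depth by Lemma 2.1.

**Remark 3.5.** Theorem 3.2 does not extend to all integral truncations. A truncation of the same type as $[0,1]^E$ has a nonzero vertex on each coordinate axis, so it equals $[0,1]^E$. Its breadth is $|E|$. Its depth is one, because each $\mathcal B_\ell(c)$ consists of the supersets of $\{e:c_e>0\}$.

## 4. Integral pyramids with few vertices

The pyramid $P(2^{[n]})$ has depth one and breadth $n$, but it has exponentially many vertices. We now show that an integral pyramid needs this many vertices to have such a gap.

A *$k$-generator* of a set $W$ is a family of subsets of $W$ such that every subset of $W$ is a disjoint union of at most $k$ members [4]. We use the following result of Ellis and Sudakov [3]: for fixed $k\ge2$ and every sufficiently large multiple $q$ of $k$, a $k$-generator of a $q$-element set has at least $k(2^{q/k}-1)$ nonempty members.

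**Theorem 4.1 (Breadth, depth and number of vertices).** *Let $P(\mathcal F)$ have breadth $q$ and depth $k$, and let $m\ge1$ be the number of nonempty members of $\mathcal F$. Then*
$$
q\le k\log_2(m+1)\qquad\text{and}\qquad m\ge\frac{k}{\mathrm e}\,2^{q/k}.
$$
*Conversely, whenever $k$ divides $q$, there is an integral pyramid with breadth $q$, depth $k$ and $m=k(2^{q/k}-1)$. For fixed $k$ and all sufficiently large multiples $q$ of $k$, this value of $m$ is the least possible.*

*Proof.* Let $W$ consist of one private element from each member of an irredundant subfamily of size $q$, and use the weight $w(Z)=|Z\cap W|$. Every $J\subseteq W$ has a cover of weight $|J|$ taken from this subfamily, and no cover is lighter. In any cover of weight $|J|$, the nonempty traces $Z\cap W$ partition $J$. By Lemma 2.1, the nonempty traces of $\mathcal F$ form a $k$-generator of $W$.

There are at most $m$ such traces, and $k\le q\le m$. The usual counting bound for generators (see [2]) gives
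$$
2^q\le\sum_{i=0}^k\binom mi\le\min\left\{(m+1)^k,\ \left(\frac{\mathrm em}{k}\right)^k\right\},
$$
which proves both inequalities.

For the converse we use the block family of [4]. Partition a $q$-element set $U$ into equal parts $U_1,\dots,U_k$, and let $\mathcal F=2^{U_1}\cup\dots\cup2^{U_k}$. The singletons show that the breadth is $q$. Every cover of $U$ has at least $k$ members. By Lemma 2.2, an optimal cover of any set has at most one member in each $2^{U_i}$. Hence the depth is $k$.

Minimality follows from the counting bound if $k=1$, and from the Ellis–Sudakov theorem if $k\ge2$. ∎

The next construction shows that integrality is needed in both Theorem 3.2 and Theorem 4.1.

**Proposition 4.2.** *For every $q\ge3$, there is a pyramid of breadth $q$, with at most $q^2+q$ nonzero vertices, such that every truncation of its type has depth at most two.*

*Proof.* Let $\Delta=\{x\in\mathbb R_+^q:\mathbf 1^\top x=1\}$, and let $D\subset(0,1)^2$ be a convex polygon with edges $D_1,\dots,D_q$. For each $i$, choose a point in the relative interior of $\{x\in\Delta:x_i=0\}\times D_i$. The midpoint of any two of these points lies in the relative interior of $\Delta\times D$.

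Obtain $v_i$ by moving the last two coordinates of the $i$th point slightly beyond $D_i$. Make the moves small enough that no other edge inequality is violated, these coordinates remain in $(0,1)$, and the midpoint property persists. Let $P$ be the pyramid with base
$$
\{1\}\times\operatorname{conv}\bigl((\Delta\times D)\cup\{v_1,\dots,v_q\}\bigr).
$$

The point $v_i$ is the only generator beyond $D_i$, so it gives a vertex, with zero set $\{i\}$. These vertices are pairwise nonadjacent by the midpoint property. Every other vertex of the base comes from $\Delta\times D$ and has zero set $[q]\setminus\{j\}$ for some $j$. Call these vertices *old*. The claims about the breadth and the number of vertices follow.

Consider any truncation of this type, which is again a pyramid. Suppose that an optimal cover of some $J$ has at least three members. It has no old member, since an old member and at most one other would already cover $J$. So it contains distinct members $v_a,v_b,v_c$ with $w(v_a)\le w(v_b)\le w(v_c)$.

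The vertices of the base with weight at most $w(v_b)$ induce a connected subgraph of its graph, because each has a decreasing edge path to the face minimizing $w$. A path from $v_a$ to $v_b$ in this subgraph contains an old vertex $o$, say with zero set $[q]\setminus\{j\}$.

Now $o$, together with $v_j$ if $j\in J$, covers $J$. If $j\in J$, then $v_j$ belongs to the original cover. At least one of $v_b,v_c$ differs from $v_j$, and its weight is at least $w(o)$. The new cover is therefore shorter and no heavier, a contradiction. ∎

## 5. Complexity of the stabilization depth

### 5.1. A quantified tiling problem

A *tiling instance* consists of disjoint finite sets $A\ne\emptyset$ and $B$, and a family $\mathcal T$ of nonempty subsets of $A\cup B$, called *tiles*. Each element of $A$ lies in at least one tile, and each element of $B$ lies in exactly one. A set $X\subseteq B$ is *tileable* if $A\cup X$ is a disjoint union of tiles.

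**Lemma 5.1.** *Deciding whether a tiling instance has an untileable set is $\Sigma_2^p$-hard.*

*Proof.* Deciding $\exists x\,\forall y\,\neg\psi(x,y)$, for a 3-CNF formula $\psi$, is $\Sigma_2^p$-complete [6, 7]. We adapt the textbook reduction from satisfiability to exact cover.

Let $A$ consist of the variables, the clauses and the literal occurrences of $\psi$. Let $B$ contain an element $b_v$ for each variable $v$ of $x$. For each variable $v$ and each truth value, take the tile consisting of $v$ and the occurrences falsified by that value. Add $b_v$ to this tile if $v$ belongs to $x$ and the value is true. For each occurrence $o$ in a clause $C$, also take the tiles $\{o\}$ and $\{o,C\}$.

A tiling of $A\cup X$ selects one value for each variable and one true occurrence in each clause. It makes a variable $v$ of $x$ true exactly when $b_v\in X$. Conversely, any such satisfying assignment gives a tiling, with singleton tiles for the unused true occurrences. Hence $X$ is tileable exactly when the corresponding assignment to $x$ extends to a satisfying assignment. ∎

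### 5.2. Exactness of the breadth bound

**Theorem 5.2 ($\Sigma_2^p$-completeness of exactness).** *Given an explicit list of the members of a nonempty family $\mathcal F\subseteq2^U$, deciding whether $s(P(\mathcal F))=\operatorname{br}(P(\mathcal F))$ is $\Sigma_2^p$-complete.*

*Proof.* Write $P=P(\mathcal F)$. By (1), equality holds exactly when $\operatorname{br}(P)\le q\le s(P)$ for some $q\le|U|$. The condition $\operatorname{br}(P)\le q$ is in co-NP.

The condition $s(P)\ge q$ is trivial for $q=1$. For $q\ge2$, Lemma 2.1 and scaling show that it holds exactly when there are a set $J$, a cover $C$ of $J$ with $|C|\le|U|$, and a weight $w$ such that
$$
w(C')\ge w(C)+1\qquad\text{for every cover }C'\text{ of }J\text{ with }|C'|<q .
$$
For fixed $J$ and $C$, these inequalities and the nonnegativity of $w$ form a linear system in $(\delta,a)$. It has $|U|+1$ unknowns and integer coefficients of absolute value at most $|U|$. If feasible, it has a rational solution of polynomial size [5, Chapter 10]. We can therefore guess $q,J,C,w$ and check the remaining conditions universally. This proves membership in $\Sigma_2^p$.

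For hardness, take a tiling instance and put $n=|A|+|B|+|\mathcal T|+1$. For each tile $T$, introduce a new element $p_T$ and a set $G_T$ of $n$ further new elements. Put
$$
G=\bigcup_{T\in\mathcal T}G_T,\qquad A^*=A\cup\{p_T:T\in\mathcal T\},\qquad U=A^*\cup B\cup G,\qquad q=|G|+1 .
$$
Choose distinct elements $g_b\in G$ for $b\in B$. Let $\mathcal F$ consist of $\emptyset$ and the following sets:

- the *basic* sets $A^*$, $\{g\}$ for $g\in G$, and $\{g_b,b\}$ for $b\in B$;
- the *padded* sets $G_T\cup\{p_T\}$ and $G_T\cup\{p_T\}\cup T$, for $T\in\mathcal T$.

This list has polynomial size.

We first compute the breadth. If an irredundant family contains a padded set associated with $T$, the other members have distinct private elements outside $G_T$. The family then has at most $1+|U|-n=q-1$ members.

The basic sets form $q$ chains: one consisting of $A^*$, and one for each $g\in G$. Sets in different chains are disjoint. Hence the breadth is $q$, and the irredundant families of size $q$ are obtained by choosing one set from each chain. Each such choice is a partition $\Pi_X$ of
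$$
J_X=A^*\cup G\cup X
$$
for some $X\subseteq B$, and every $X$ occurs.

Suppose that every $X$ is tileable. Given a tiling of $A\cup X$, take $G_T\cup\{p_T\}\cup T$ for the tiles used and $G_T\cup\{p_T\}$ for the others. These $|\mathcal T|<q$ sets partition $J_X$. Appending copies of $\emptyset$ shows that $\Pi_X$ is reducible. By Lemma 2.2, every optimal cover has fewer than $q$ members, so $s(P)<q$.

Suppose instead that some $X$ is untileable, and use the weight $w(Z)=|Z|$. Since $\Pi_X$ has weight $|J_X|$, an optimal cover of $J_X$ is a partition of $J_X$.

If this partition omits $A^*$, then each $p_T$ lies in a padded member. These members cover $G$, so no basic set is used. The tiles appearing in the padded members then partition $A\cup X$, a contradiction.

Thus the partition contains $A^*$. It contains no padded set, since every padded set meets $A^*$. It therefore needs a separate member for each $g\in G$, and has $q$ members. Hence $s(P)=q$. ∎

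### 5.3. Bounded depth versus nearly linear depth

By Theorem 4.1, the breadth approximates the depth of an explicitly listed integral pyramid within a factor logarithmic in the input size. We now consider cones given by an *extended formulation*, that is, as a coordinate projection of the solution set of a homogeneous rational linear system.

**Theorem 5.3 (Depth gap).** *Fix $0<\eta<1$. For integral pyramids $P=K\cap[0,1]^E$, with $K$ given by an extended formulation, it is $\Sigma_2^p$-hard to distinguish $s(P)\ge|E|^{1-\eta}$ from $s(P)\le4$.*

*Proof.* Take a tiling instance. Let $\Omega$ consist of a new element $\rho$ and all pairs $(e,T)$ with $e\in T\in\mathcal T$. Write $\Omega_e$ for the set of pairs with first entry $e$, and $\Omega^T$ for the set of pairs with second entry $T$. Each $\Omega_e$ is nonempty, and $|\Omega_b|=1$ for $b\in B$. Define three families of subsets of $\Omega$:

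- $\mathcal L$ consists of all unions of sets $\Omega^T$, including $\emptyset$;
- $\mathcal R$ consists of $\emptyset$ and the sets that contain $\rho$ and omit exactly one element of each $\Omega_e$, $e\in A\cup B$;
- $\mathcal S$ consists of the sets $S_X=\{\rho\}\cup\bigcup_{e\in A\cup X}\Omega_e$, for $X\subseteq B$.

Both $\mathcal L$ and $\mathcal S$ are closed under union and intersection. Since $A\neq\emptyset$, no member of $\mathcal S$ lies in $\mathcal L\cup\mathcal R$. Moreover,
$$
X\text{ is tileable}\iff S_X=L\mathbin{\dot\cup}R\text{ for some }L\in\mathcal L,\ R\in\mathcal R.\tag{4}
$$
Indeed, given a tiling, let $L$ be the union of the corresponding sets $\Omega^T$. Then $S_X\setminus L$ contains $\rho$ and omits one element of each $\Omega_e$, including the single element of $\Omega_b$ for $b\in B\setminus X$. Conversely, in a partition as in (4), we have $\rho\in R$. So $L$ contains exactly one element of $\Omega_e$ for $e\in A\cup X$, and none for other $e$. The tiles defining $L$ therefore partition $A\cup X$.

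For an integer $N$ to be chosen below, let $U=[N]\times\Omega$. The $i$th *slice* of $Z\subseteq U$ is $\{\omega:(i,\omega)\in Z\}$. Let $\mathcal L^N$ be the family of sets all of whose slices lie in $\mathcal L$, and define $\mathcal R^N$ likewise. Put
$$
\mathcal S_i=\{\{i\}\times S:S\in\mathcal S\},\qquad\mathcal F=\mathcal L^N\cup\mathcal R^N\cup\mathcal S_1\cup\dots\cup\mathcal S_N,\qquad P=P(\mathcal F).
$$
Call the members of $\mathcal S_1\cup\dots\cup\mathcal S_N$ *local*.

*Description of the cone.* The cone $K=\operatorname{cone}(P)$ is the Minkowski sum of the cones associated with these $N+2$ families. Put $z_u=x_0-x_u$. Each summand is described by $0\le z_u\le x_0$ for $u\in U$, together with the following constraints.

- For $\mathcal L^N$: $z_{(i,\rho)}=0$, and $z$ is constant on $\{i\}\times\Omega^T$, for all $i$ and $T$.
- For $\mathcal R^N$: $z_{(i,\omega)}\le z_{(i,\rho)}$ and $z(\{i\}\times\Omega_e)=(|\Omega_e|-1)\,z_{(i,\rho)}$, for all $i$, $\omega$ and $e$.
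- For $\mathcal S_i$: $z_u=x_0$ on $\{i\}\times S_\emptyset$, and $z_u=0$ outside $\{i\}\times\Omega$.

At $x_0=1$, the first and third systems describe cubes with the required vertices. In the second, the numbers $z_{(i,\rho)}-z_{(i,\omega)}$, for $\omega\in\Omega_e$, are nonnegative and sum to $z_{(i,\rho)}$. Each slice is thus the convex hull of the origin and a product of simplices, and its vertices are the characteristic vectors of $\mathcal R$. Using one vector of variables for each summand gives an extended formulation of $K$ of size polynomial in $N$ and $|\Omega|$.

*If some $X$ is untileable, then $s(P)\ge N$.* Take $J=[N]\times S_X$ and $w(Z)=|Z|$. The local sets $\{i\}\times S_X$ partition $J$, so every optimal cover of $J$ is a partition of $J$.

In such a partition, the member containing $(i,\rho)$ belongs to $\mathcal S_i$ or to $\mathcal R^N$. The $i$th slices of all other members avoid $\rho$. They therefore lie in $\mathcal L$, and so does their union. If the member containing $(i,\rho)$ belonged to $\mathcal R^N$, then (4) would make $X$ tileable. The cover thus has a member in each $\mathcal S_i$, and Lemma 2.1 gives $s(P)\ge N$.

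*If every $X$ is tileable, then $s(P)\le4$.* Fix any weight and any set that has a cover. Among its optimal covers, choose one with the fewest local members. By Lemma 2.2, it has at most one member in $\mathcal L^N$ and at most one in each $\mathcal S_i$.

Suppose it contains both $\{i\}\times S_X$ and $\{j\}\times S_{X'}$, where $i\ne j$. Use (4) to write $S_X=L\mathbin{\dot\cup}R$ and $S_{X'}=L'\mathbin{\dot\cup}R'$. Replace the two members by
$$
(\{i\}\times L)\cup(\{j\}\times L')\in\mathcal L^N\qquad\text{and}\qquad(\{i\}\times R)\cup(\{j\}\times R')\in\mathcal R^N .
$$
The number of members and the sum of their characteristic vectors are unchanged. The cover remains optimal and has fewer local members, a contradiction. Hence there is at most one local member.

We next show that any three members of $\mathcal R^N$ form a reducible list, by rearranging them separately in each slice. If one of the three slices is empty, put it third. Otherwise, each of them omits one element of $\Omega_e$, for every $e$. Unless these three omitted elements coincide, permute them so that the first two are different. This can be done independently for each $e$.

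In both cases the new slices lie in $\mathcal R$ and have the same sum of characteristic vectors as before, and the third is contained in the union of the first two. By Lemma 2.2, the cover has at most two members in $\mathcal R^N$. It therefore has at most $1+1+2=4$ members. All optimal covers of the set have this same size, so Lemma 2.1 gives $s(P)\le4$.

Finally, choose $N\ge(2|\Omega|)^{1/\eta}$ of polynomial magnitude. It can also be taken larger than any prescribed constant. Then $|E|=N|\Omega|+1\le N^{1+\eta}$, so $N\ge|E|^{1-\eta}$. Lemma 5.1 completes the proof. ∎

**Corollary 5.4.** *Consider integral pyramids whose cones are given by extended formulations.*

1. *For every fixed $k\ge4$, deciding whether $s(P)\le k$ is $\Pi_2^p$-hard.*
2. *Fix $0<\eta<1$. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an NP oracle computes a number $\beta$ satisfying $s(P)\le\beta\le|E|^{1-\eta}s(P)$.*

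*Proof.* For the first statement, take $N>k$ in the preceding construction. For the second, apply the construction with $\eta/2$, taking $N$ large enough that $4|E|^{1-\eta}<|E|^{1-\eta/2}$. The number $\beta$ would then distinguish the two cases, which would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. ∎

In this setting the breadth is computable in polynomial time with an NP oracle: one can guess an irredundant family and test its binary vectors for membership in $K$ by linear programming. Unless the polynomial hierarchy collapses, no upper bound of comparable complexity is therefore always within a factor $|E|^{1-\eta}$ of the depth.

## 6. Concluding remarks

The depth of a simplicial truncation depends only on its zero sets. For pyramids, even the zero sets, the face lattice and the projective equivalence class together can leave every value from $1$ to $|E|-1$ possible. At each integral pyramid, the breadth is the best upper bound that holds throughout its type. Among integral pyramids, the breadth is accurate up to a sharp logarithmic factor in the number of vertices, but recognizing exactness is $\Sigma_2^p$-complete.

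Two questions remain. Corollary 5.4 does not cover levels two and three, and level two is of particular interest in view of the collapse theorem of [1]. Also, Remark 3.5 and Proposition 4.2 show that the face lattice can improve the breadth bound outside the class of integral pyramids. We do not know a description of the largest depth attained in an arbitrary type.

## References

[1] W. Ben-Ameur and A. Maddaloni, Common optimal supports and bottleneck hierarchies in truncated cones, arXiv:2609.37589, 2026.

[2] D. Ellis, Note on generating all subsets of a finite set with disjoint unions, arXiv:0811.3022, 2008.

[3] D. Ellis and B. Sudakov, Generating all subsets of a finite set with disjoint unions, *Journal of Combinatorial Theory, Series A* 118 (2011); arXiv:1010.4877.

[4] Y. Frein, B. Lévêque and A. Sebő, Generating all sets with bounded unions, *Combinatorics, Probability and Computing* 17 (2008) 641–660.

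[5] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[6] L. J. Stockmeyer, The polynomial-time hierarchy, *Theoretical Computer Science* 3 (1976) 1–22.

[7] C. Wrathall, Complete sets and the polynomial-time hierarchy, *Theoretical Computer Science* 3 (1976) 23–33.

[8] G. M. Ziegler, *Lectures on Polytopes*, Springer, 1995.
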